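# On the Additively Driven Systems which Recurrent Neural Networks Approximate for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which systems $s_t=\varphi(s_{t-1}+u_t)$ with real inputs can be approximated by recurrent networks in the maximum norm, that is, uniformly on all input sequences of any length which keep the argument of $\varphi$ in a given compact convex set. The size and the weights of the networks are unrestricted, and no stability is assumed.

For continuous scalar $\varphi$, and networks whose recursive part consists of standard sigmoidal neurons, approximation is possible if and only if $\varphi$ strictly decreases distances or is exactly a feedforward sigmoidal network. In the worst case, no such network follows a bounded running sum better than a constant does. For $C^1$ mappings in any dimension, the exponentially unstable quotient of the system must be exactly a sigmoidal network. This condition is sufficient if the remaining directions contract exponentially.

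Finally, a scalar $C^1$ system can be approximated by recurrent models definable in a given o-minimal structure if and only if $|\varphi'|\le1$ or $\varphi$ is itself definable. Hence LSTM, GRU and ReLU networks of arbitrary size all fail on $s_t=2\sin(s_{t-1}+u_t)$.

**Keywords:** Recurrent neural networks, maximum norm, inverse approximation theorems, sigmoidal networks, o-minimality

## 1 Introduction

What a recurrent network can approximate depends on how long it has to stay accurate.

On a bounded time interval, every continuous system can be approximated on compact sets [16]. Hammer [10] showed that every measurable function on sequences can be approximated in probability.

On an unbounded time interval, the standard positive results require that the target forgets its past. They go back to Boyd and Chua [6] and are available for many kinds of recurrent networks [3, 9, 11]. Some converse statements are known. Li, Han, E and Li [13] treat linear networks. Wang, Li and Li [19] derive exponentially decaying memory for targets of nonlinear networks in continuous time. They assume, among other things, that the memory of the target decays, that the weights stay bounded, and that the approximation survives perturbations of the weights.

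Without such assumptions the situation is less clear. Hammer [10] proved that sigmoidal networks approximate *every* bounded function on unary sequences in the maximum norm. Her networks are chaotic and their initial state is tuned with infinite precision, so an approximating network need not be stable in any sense. Her negative results use targets which grow too fast, exceed the capacity of every network, or need an unbounded encoding dimension. They leave open whether a bounded system with one state variable and one real input can always be approximated.

We answer this question, and determine exactly which scalar systems $s_t=\varphi(s_{t-1}+u_t)$ can be approximated. For continuous $\varphi$ and a purely sigmoidal recursive part there are just two possibilities: $\varphi$ strictly decreases distances, or the system already is a sigmoidal network (Theorem 10). For the running sum we find the optimal error, which is that of a constant (Theorem 9). For $C^1$ systems in any dimension we obtain a necessary condition, which is also sufficient except in a borderline case (Theorem 11). For scalar $C^1$ systems a similar alternative holds for the models definable in any o-minimal structure (Theorem 13). This yields lower bounds for gated and piecewise linear networks as well.

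These obstructions are invisible on finite horizons. The single neuron $x_t=\tanh(x_{t-1}+\theta u_t)$ with output $x_t/\theta$ approximates the running sum on every fixed horizon as $\theta\to0$. We therefore argue in two stages. First, a network which approximates an unstable or neutral system for all time must know the relevant part of its state *exactly*, possibly in encoded form. Second, a sigmoidal network can maintain such knowledge only if it computes the transition function exactly.

The second stage is the main work. It uses Ax's theorem on exponentials [4] and the uniqueness of tanh representations [8, 17, 18]. The uniqueness theorem for recurrent networks in [2] compares two networks with linear outputs, whereas here the target and the decoding are both unknown. The observation that a smooth bottleneck confines gradients to a small subspace is familiar from continuous communication complexity [1]. O-minimality was applied to neural networks in [14].

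Section 2 fixes the notation, and Section 3 collects two facts about sigmoidal neurons. Section 4 treats exact tracking. Sections 5 and 6 contain the approximation theorems.

## 2 Definition

We write $\sigma=\tanh$ and apply it to vectors componentwise. The logistic function gives the same networks after an affine change of variables. The norm $|\cdot|$ is Euclidean.

**Definition 1** *A **sigmoidal recurrent network** with $N$ neurons and inputs $u_t\in\mathbb R^d$ is given by*
$$x_t=\sigma(z_t),\qquad z_t=Ax_t+Wx_{t-1}+Bu_t+c\qquad(t\ge1),\tag{1}$$
*where $A$ is strictly lower triangular and $x_0\in\mathbb R^N$ is arbitrary. Its output is $h(x_t)$, where $h$ is any continuous mapping.*

The case $A=0$ is the usual Elman network. A general $A$ allows any number of hidden layers and shortcuts. In the terminology of [10], the recursive part may be any feedforward network in which every path from an input to an output meets a sigmoidal neuron. Linear self-connections and gates are excluded until Section 6. We denote the rows of $B$ by $B_m$.

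A mapping on $\mathbb R^n$ is **sigmoidal** if it has the form $Cx(v)+c_0$, where $x(v)=\sigma(Ax(v)+Bv+c)$ and $A$ is strictly lower triangular. Such mappings are analytic and bounded. Their restrictions to subsets are also called sigmoidal.

If $\hat\varphi:\mathbb R^d\to\mathbb R^d$ is sigmoidal, then $\hat s_t=\hat\varphi(\hat s_{t-1}+u_t)$ is computed by a network (1) with affine $h$: substitute $v=Cx_{t-1}+c_0+u_t$. Any initial value $\hat s_0$ can be supplied by $d$ extra neurons whose incoming weights and biases are zero.

**Definition 2** *Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, let $\varphi:X\to\mathbb R^d$ be continuous, and let $s_0\in\mathbb R^d$. Put*
$$v_t=s_{t-1}+u_t,\qquad s_t=\varphi(v_t).$$
*A sequence $[u_1,\dots,u_t]$, $t\ge1$, is **admissible** if $v_1,\dots,v_t\in X$. On such a sequence, $f_\varphi$ takes the value $s_t$. The **error** of a network is the supremum of $|h(x_t)-s_t|$ over all admissible sequences of all lengths. We call $f_\varphi$ **approximable** by a class of networks if the error can be made arbitrarily small within this class.*

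The points $v_t\in X$ can be chosen freely, and they determine the inputs by $u_t=v_t-s_{t-1}$. In particular, admissible inputs are bounded. Let $\Omega_t\subset\mathbb R^{dt}$ be the set of sequences for which $v_1,\dots,v_t$ are interior points of $X$. It is open, and it is dense in the admissible sequences of length $t$.

## 3 Independence of sigmoidal neurons

A **potential** on $\mathbb R^n$ is the sum of an affine and a sigmoidal real function. The potentials form a vector space, and $\sigma(z)$ is sigmoidal for every potential $z$. The components $z_{t,i}$ in (1) are potentials as functions of the inputs.

We use the following case of Ax's theorem [4, Theorem 3]. *If real analytic functions $w_1,\dots,w_r$ on $\mathbb R^n$ are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(w_1,\dots,w_r,\exp w_1,\dots,\exp w_r)$ has transcendence degree at least $r+\operatorname{rank}(\partial w_i/\partial u_j)$ over $\mathbb R$.* Here the rank is the generic rank.

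It implies that the neurons in an identity can be shifted, even in ways which no change of the input could produce.

**Lemma 3** *Let $\mu$ be a linear functional on the potentials which vanishes on the constants. If potentials $z_1,\dots,z_m$ and a real polynomial $Q$ satisfy $Q(u,\sigma(z_1),\dots,\sigma(z_m))\equiv0$, then*
$$Q\big(u,\sigma(z_1+\mu(z_1)),\dots,\sigma(z_m+\mu(z_m))\big)\equiv0 .$$

**Proof:** Enlarge $\{z_1,\dots,z_m\}$ by the coordinates and by the potentials of all neurons in networks computing the $z_i$. We obtain a finite set $\mathcal Z$, each member of which is a linear combination of $1$, the coordinates, and the functions $\sigma(z)$ with $z\in\mathcal Z$.

Choose rational multiples $w_1,\dots,w_r$ of members of $\mathcal Z$, independent over $\mathbb Q$ modulo constants, such that every $2z$ with $z\in\mathcal Z$ is a constant plus an integer combination of the $w_j$. Then every $\sigma(z)=(\exp 2z-1)/(\exp 2z+1)$ lies in $\mathbb R(\exp w)$, and hence $w_j\in\mathbb R(u,\exp w)$. The Jacobian of $w$ has rank $n$ because $\mathcal Z$ contains the coordinates. By Ax's theorem, the $n+r$ functions $u_i,\exp w_j$ are algebraically independent.

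The given identity is therefore an identity of rational functions in these $n+r$ variables. We may replace $\exp w_j$ by $\exp(w_j+\mu(w_j))$, since all denominators stay positive. This gives the claim. □

The next lemma is a variant of known uniqueness theorems [8, 17, 18]. We include a short proof of the form we need.

**Lemma 4** *Every potential has a **normal form** $z=\ell+\sum_ic_i\sigma(z_i)$, where $\ell$ is affine, $c_i\ne0$, and the $z_i$ are nonconstant potentials with $z_i\neq\pm z_j$ for $i\ne j$. It is unique up to the order of the terms and sign changes $(c_i,z_i)\to(-c_i,-z_i)$.*

**Proof:** For existence, take any expression for $z$, move the terms with constant argument into $\ell$, and merge terms whose arguments agree up to sign.

For uniqueness it suffices to show that a normal form of $0$ has no terms. Assume it has some. Choose a point $u$ with $z_i(u)\ne\pm z_j(u)$ for $i\neq j$, and a functional $\mu$ which vanishes on the constants but on no $z_i$. Lemma 3 gives
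$$\ell(u)+\sum_ic_i\,\sigma(\alpha_i\tau+\beta_i)=0\qquad(\tau\in\mathbb R)$$
with $\alpha_i=\mu(z_i)$ and $\beta_i=z_i(u)$. After sign changes, all $\alpha_i$ are positive. The identity extends meromorphically to complex $\tau$. A term with largest $\alpha_i$ has a pole at $(-\beta_i+\pi\sqrt{-1}/2)/\alpha_i$ which no other term shares. This is a contradiction. □

We call $\ell$ the **affine part** of $z$, and the functions $\pm z_i$ its **children**. By uniqueness, a child of a linear combination of potentials is a child of one of the summands.

## 4 Exact tracking

We now study what the state of a network can determine exactly. The idea is to compare copies of the network which have read different pasts. A quantity known to all copies can depend on an old input only if that input has left a trace which later inputs cannot cancel, or if it has entered different copies through identical neurons.

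Fix a network and put $k=2N$. A **run** of length $T>k$ with offset $\gamma\in\mathbb R^N$ is the family of functions $z_t,x_t$ on $\mathbb R^{dT}$ defined by
$$z_1=Ax_1+Bu_1+\gamma,\qquad x_1=\sigma(z_1),$$
and by (1) for $2\le t\le T$. Put $J_t=\partial x_T/\partial u_t$ and $J=(J_1,\dots,J_T)$. Since $\sigma'=1-\sigma^2$, the entries of $J_t$ are polynomials in $x_t,\dots,x_T$.

Spans, kernels and row spaces of these matrices are taken over the quotient field of the real analytic functions on $\mathbb R^{dT}$. A run is **compensable** if the columns of $J_1$ lie in the span of the columns of $J_{k+1},\dots,J_T$. For $\kappa\in\mathbb R^d$, its **$\kappa$-entries** are the potentials $z_{1,m}$ with $B_m\kappa\ne0$. A **$\kappa$-segment** is a compact segment in $\mathbb R^{dT}$ with direction $(\kappa,0,\dots,0)$.

**Lemma 5** *Let $R_1,\dots,R_a,R$ be runs of length $T$. Assume that $R$ is compensable and has no $\kappa$-entry in common, up to sign, with any $R_b$. Let $\eta=(\eta_1,\dots,\eta_T)$ lie in the row space of the Jacobian of $R$, and let its entries belong to the field generated over $\mathbb R$ by the states of $R_1,\dots,R_a$. Then $\eta_1\kappa=0$.*

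**Proof:** We will saturate the neurons of $R$ which carry the first input through time 2, without changing the other runs or the late part of $R$. The symbols $z_t,x_t,J_t$ refer to $R$, and $\partial$ is the derivative in direction $(\kappa,0,\dots,0)$.

Call a potential *direct* if its affine part $\ell$ satisfies $\partial\ell\neq0$. In any run, the direct potentials are exactly the $\kappa$-entries. Let $\operatorname{dist}(z)\le\infty$ be the least number of steps needed to reach a direct potential from $z$, where each step passes to a child. The children of $z_{t,i}$ are among the $\pm z_{t,i'}$ with $i'<i$ and, if $t>1$, the $\pm z_{t-1,i'}$. This has three consequences:

- $\operatorname{dist}(z_{t,i})\ge t-1$.
- $\operatorname{dist}(z_{2,i})\le 2N-1$ whenever it is finite.
- $\operatorname{dist}(z_{t,i})=\infty$ implies $\partial z_{t,i}=0$, by induction over the neurons.

Let $I=\{i\mid\partial z_{2,i}\not\equiv0\}$. Let $V$ be the real span of the constants, all potentials of $R_1,\dots,R_a$, and the $z_{t,i}$ with $t>k$. We claim that $z_{2,i}\notin V$ for $i\in I$.

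Indeed, $z_{2,i}$ has a child $z'$ with $\operatorname{dist}(z')\le2N-2$. The children of $z_{t,i'}$ with $t>k$ have distance at least $2N-1$, so $z'$ is not among them. If $z'$ were a child of a potential of $R_b$, then all its descendants would be potentials of $R_b$ up to sign. The direct potential reached from $z'$ would then be a common $\kappa$-entry, which is excluded. The claim follows from Lemma 4. Hence there is a linear functional $\mu$ which vanishes on $V$ and on no $z_{2,i}$ with $i\in I$.

Call the states of $R_1,\dots,R_a$ and $x_{k+1},\dots,x_T$ *protected*, and let $E$ be the field they generate over $\mathbb R$. The matrix $J'=(J_{k+1},\dots,J_T)$ has entries in $E$, so there is a matrix $G$ over $E$ with $J'GJ'=J'$. Compensability gives $J'GJ_1=J_1$. Since $\eta$ is in the row space of $J$, it follows that
$$\eta_1\kappa=(\eta_{k+1},\dots,\eta_T)\,G\,J_1\kappa .$$
By the chain rule, $J_1\kappa=\sum_{i\in I}(1-x_{2,i}^2)\,S_i$, where the $S_i$ are vectors of polynomials in $x_1,\dots,x_T$. Multiplying by a common denominator $\Delta\not\equiv0$, we obtain an identity
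$$Q_0=\sum_{i\in I}(1-x_{2,i}^2)\,Q_i .$$
Here $Q_0=\Delta\,\eta_1\kappa$ is a polynomial in the protected states, and the $Q_i$ are polynomials in all states.

Apply Lemma 3 with $\tau\mu$ and let $\tau\to\infty$. The left side does not change. All shifted states stay in $[-1,1]$, and the shifted $x_{2,i}$ tend to $\pm1$ for $i\in I$. Thus $Q_0=0$. □

**Lemma 6** *Let $\mathcal R$ be a family of compensable runs of length $T$. Let $F$ be a continuous mapping on an open set $\Omega\subset\mathbb R^{dT}$ which, for every run in $\mathcal R$, is a function of the final state of that run. Assume that $F$ is nonconstant on some $\kappa$-segment in $\Omega$. Then there is a set of at most $N(N+1)$ potentials which contains, up to sign, a $\kappa$-entry of every run in $\mathcal R$.*

**Proof:** Otherwise we can successively choose $R_1,\dots,R_{N+2}\in\mathcal R$, each having no $\kappa$-entry in common with its predecessors, up to sign. Let $U_a$ be the intersection of the row spaces of the Jacobians of $R_1,\dots,R_a$. Since $\dim U_1\le N$, we have $U_a=U_{a+1}$ for some $a\le N+1$.

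The space $U_a$ has a basis with entries in the field generated by the states of $R_1,\dots,R_a$. By Lemma 5 with $R=R_{a+1}$, it annihilates $(\kappa,0,\dots,0)$. So this vector lies in the sum of the kernels of the first $a$ Jacobians. Clearing denominators gives
$$\Delta\cdot(\kappa,0,\dots,0)=Y_1+\dots+Y_a ,$$
where $\Delta\not\equiv0$ is analytic and $Y_b$ is an analytic vector field whose flow preserves the final state of $R_b$.

Within $\Omega$, each of these flows preserves $F$. The local flow of the sum is a limit of compositions of the local flows of the $Y_b$, by the Lie product formula. As $F$ is continuous, this flow preserves $F$ too. Hence $F$ is constant on every $\kappa$-segment in $\Omega$ on which $\Delta$ has only finitely many zeros. Every $\kappa$-segment in $\Omega$ is a limit of such segments, which contradicts the assumption. □

We return to the system of Definition 2. A **quotient** is a linear surjection $P:\mathbb R^d\to\mathbb R^q$, $q\ge1$, such that $P\varphi=\psi\circ P$ for some mapping $\psi$ on $PX$. It is **persistent** if, for every $n\ge1$ and every $\kappa\notin\ker P$, the function $Ps_n$ is nonconstant on some $\kappa$-segment in $\Omega_n$. This property does not depend on $s_0$. A network **tracks** $P$ if any two admissible sequences of equal length $t$ which lead to the same $x_t$ also lead to the same $Ps_t$.

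**Theorem 7** *If $\varphi$ is continuous and a sigmoidal recurrent network tracks a persistent quotient $P$, then $\psi$ is sigmoidal.*

**Proof:** We first show that, for arbitrarily large $n$, the function $Ps_n$ consists of a bounded number of sigmoidal pieces. We then show that two different pieces of $\psi$ would violate this bound.

*Step 1: compensable runs.* Let $j_0\ge2$ and $T'=j_0+(N+1)k$. Consider the network on sequences of length $T'$, and let $C_t$ be the span of the columns of $J_t,\dots,J_{T'}$. These spaces are nested and have dimension at most $N$. So $C_j=C_{j+k}$ for some $j$ with $j_0\le j\le T'-k$. This means that
$$\Delta J_j=\sum_{t\ge j+k}J_tG_t\tag{2}$$
with analytic matrices $G_t$ and an analytic function $\Delta\not\equiv0$. Call a past $p\in\Omega_{j-1}$ *good* if $\Delta(p,\cdot)\not\equiv0$. The good pasts are dense in $\Omega_{j-1}$.

Freeze a good past $p$, and use $(v_j,u_{j+1},\dots,u_{T'})$ as variables. The remaining computation is the run of length $T=T'-j+1$ with offset
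$$\gamma(p)=Wx_{j-1}(p)+c-Bs_{j-1}(p).$$
It is compensable by (2). In these variables $Ps_{T'}$ and its domain do not depend on $p$: it is the function $Ps_T$ for the initial value $0$. By tracking and persistence, Lemma 6 applies to this family of runs for every $\kappa\notin\ker P$.

*Step 2: a bounded number of pieces.* For each set $M\subset\{1,\dots,N\}$ with $\bigcap_{m\in M}\ker B_m\not\subset\ker P$, choose a vector $\kappa_M$ in this intersection and outside $\ker P$. Let $\mathcal L$ be the union of the sets which Lemma 6 gives for these vectors, together with their negatives. Its size is bounded in terms of $N$.

For a good past $p$, let $M(p)$ be the set of those $m$ for which the potential $z_{1,m}$ of its run lies in $\mathcal L$. Then
$$\bigcap_{m\in M(p)}\ker B_m\subset\ker P,$$
since otherwise the run would have no $\kappa_{M(p)}$-entry in $\mathcal L$. Consequently $P=\sum_{m\in M(p)}\pi_mB_m$, with vectors $\pi_m$ depending only on $M(p)$.

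Let $M'(p)$ be the set of those $i$ for which $z_{1,i}$ is constant. For such $i$, the value $\sigma(z_{1,i})$ equals $x_{j,i}(p,0)$, the state of neuron $i$ after the input $p$ followed by $0$. For $m\in M(p)$, let $\beta_m$ be the constant term of the affine part of $z_{1,m}$. Reading off this constant from the definition of a run gives
$$B_ms_{j-1}(p)=\big(Wx_{j-1}(p)+c\big)_m+\sum_{i\in M'(p)}A_{mi}\,x_{j,i}(p,0)-\beta_m .$$
There are at most $|\mathcal L|$ possible values of $\beta_m$. Once $M'(p)$ and $\beta_m$ are fixed, the right side is a sigmoidal function of $p$.

Hence there is a set $\mathcal H$ of sigmoidal mappings, of size at most $\nu=\nu(N)$, such that
$$Ps_{j-1}(p)\in\{H(p)\mid H\in\mathcal H\}.\tag{3}$$
This holds for good $p$, and by continuity for all admissible $p$. The index $j$ can be made arbitrarily large.

*Step 3: the pieces of $\psi$.* In (3), vary only $v_{j-1}$. We find distinct sigmoidal mappings $\chi_1,\dots,\chi_r$ such that the closed sets $\{v\in X\mid P\varphi(v)=\chi_a(v)\}$ cover $X$. The union of their interiors $O_a$ is dense in $X$. After discarding the indices with $O_a=\emptyset$, the closures of the $O_a$ still cover $X$. On $O_a$, and hence everywhere, the derivatives of $\chi_a$ along $\ker P$ vanish. So $\chi_a=\psi_a\circ P$ with $\psi_a$ sigmoidal.

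For words $w$ over $\{1,\dots,r\}$ define
$$\Psi_a=\psi_a,\qquad\Psi_{aw}(y_1,y_2,y_3,\dots)=\Psi_w(\psi_a(y_1)+y_2,y_3,\dots).$$
If $w=a_1\cdots a_n$ and $v_t\in\overline{O_{a_t}}$ for all $t$, then
$$Ps_n=\Psi_w(Pv_1,Pu_2,\dots,Pu_n).\tag{4}$$

Let $\mathcal W_n$ be the set of distinct mappings $\Psi_w$ with $w$ of length $n$. For every word, (4) holds on a nonempty open set of inputs. If $n=j-1$, then by (3) its right side agrees with a member of $\mathcal H$ on an open set, and hence everywhere. Thus $|\mathcal W_n|\le\nu$ for infinitely many $n$.

For each letter $a$, the assignment $\Psi_w\mapsto\Psi_{aw}$ is an injection from $\mathcal W_n$ into $\mathcal W_{n+1}$. So the sizes $|\mathcal W_n|$ are nondecreasing and bounded. We can therefore fix an $n$ for which all these injections are bijections.

Assume $r\ge2$. Since $X$ is connected, the closures of $O_a$ and $O_b$ meet for some $a\ne b$. Then $\tau=\psi_a-\psi_b$ has a zero but does not vanish identically. Hence some directional derivative of $\tau$ takes a value $\kappa'\neq0$. For each word $w$ of length $n$ there is a word $w'$ with $\Psi_{aw}=\Psi_{bw'}$, that is,
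$$\Psi_w(\xi+\tau(y),y_3,\dots)=\Psi_{w'}(\xi,y_3,\dots)\quad\text{for all arguments.}$$
Differentiation in $y$ shows that every $\Psi_w$ is invariant under translations of its first argument along $\kappa'$. Choose $\kappa$ with $P\kappa=\kappa'$. By (4), the continuous function $Ps_n$ takes only finitely many values on each $\kappa$-segment, so it is constant there. This contradicts persistence. Thus $r=1$. □

## 5 Approximation in the maximum norm

We now show how approximation forces tracking. For expanding scalar systems this holds for any model $y_t=g(u_t,y_{t-1})$ with output $h(y_t)$, whatever the mappings $g$ and $h$ are. Error and tracking are defined for such models as before.

**Lemma 8** *Let $d=1$ and $|\varphi(b)-\varphi(a)|>b-a$ for some $a<b$ in $X$. Then the identity is a persistent quotient. Moreover, there is $\epsilon_0>0$, depending only on $\varphi$, such that every model with error at most $\epsilon_0$ tracks it.*

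**Proof:** We may take $a$ and $b$ in the interior of $X$. Choose $\lambda>1$ and $0<\delta<b-a$ such that $|\varphi(b')-\varphi(a)|\ge\lambda(b-a)$ for $b'\in[b-\delta,b]$. For $0<e\le\delta$, walk from $a$ into $[b-\delta,b]$ in steps of length $e$. One of the steps gives a point $v$ with
$$[v,v+e]\subset[a,b],\qquad|\varphi(v+e)-\varphi(v)|\ge\lambda e.\tag{5}$$

Put $\epsilon_0=\delta/2$. Suppose two admissible sequences lead to the same state of the model, but to states $s$ and $s+e$ of the system, with $e>0$. Since the outputs of the model agree, $e\le\delta$. Append the input $v-s$ to both sequences, with $v$ as in (5). This gives another such pair, with difference at least $\lambda e$. Repetition leads to a difference larger than $\delta$, which is impossible.

Persistence follows by induction on $n$, the case $n=1$ being clear. If $s_n$ is nonconstant on a segment, then some subsegment has an image $[s,s+e]$ with $0<e\le\delta$. After appending the input $v-s$, the function $s_{n+1}$ is nonconstant by (5). □

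A neutral system does not amplify errors. Instead, we restart the network in a state where its uncertainty is maximal. From there it cannot afford to lose any further information.

**Theorem 9** *Assume that $\varphi(v)=\Lambda v+b$ on a closed ball $Y\subset X$ of radius $r$, and that $\Lambda$ has an eigenvalue of modulus $1$. Then every sigmoidal recurrent network has error at least $r$.*

**Proof:** A left eigenvector gives a surjection $P$ onto $\mathbb R$ or $\mathbb R^2$ with $P\Lambda=\Theta P$, where $\Theta$ is orthogonal. Suppose a network with transition function $g$ has error $\epsilon<r$.

Let $Z$ be the closure of the set of all pairs $(x_t,s_t)$, $t\ge1$, which are reached with $v_1,\dots,v_t\in Y$. It is compact. By continuity, every $(x,s)\in Z$ satisfies
$$|h(x)-s|\le\epsilon,\qquad\big(g(v-s,x),\varphi(v)\big)\in Z\quad\text{for all }v\in Y.$$
Call $(x,s,e)$ a *triple* if $(x,s+e)$ and $(x,s-e)$ both lie in $Z$. The triples form a nonempty compact set, and each has $|e|\le\epsilon$. Choose a triple $(x^*,s^*,e^*)$ for which $|Pe^*|$ is maximal.

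Let $Y'$ be the ball concentric with $Y$ of radius $r-\epsilon$. If $(x,s,e)$ is a triple and $v\in Y'$, then $v\pm e\in Y$. Hence $(g(v-s,x),\varphi(v),\Lambda e)$ is a triple too.

Now start the network in $x^*$ and the system $\varphi|Y'$ in $s^*$. For every admissible sequence, $(x_t,s_t,\Lambda^te^*)$ is a triple. If two sequences of length $t$ lead to the same $x_t$ and to states $s_t,s_t'$, then
$$\Big(x_t,\ \frac{s_t+s_t'}2,\ \frac{s_t-s_t'}2\pm\Lambda^te^*\Big)$$
are triples as well. Since $|P\Lambda^te^*|=|Pe^*|$, maximality and the parallelogram law give $Ps_t=Ps_t'$.

So the restarted network tracks $P$. This quotient is persistent, because the derivative of $Ps_n$ along a $\kappa$-segment is $\Theta^nP\kappa$. By Theorem 7, the mapping $y\mapsto\Theta y+Pb$ agrees with a sigmoidal mapping on an open set, and hence everywhere. But sigmoidal mappings are bounded. □

**Example:** Consider the running sum $u_1+\dots+u_t$ on the sequences whose partial sums stay in $[-1,1]$. The constant output $0$ has error $1$. By Theorem 9, no sigmoidal recurrent network has a smaller error, whatever its size, depth, weights and initial state. □

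We can now settle the scalar case.

**Theorem 10** *Let $\varphi$ be a continuous real function on a compact interval $X$. Then $f_\varphi$ is approximable by sigmoidal recurrent networks if and only if one of the following holds:*

1. *$|\varphi(a)-\varphi(b)|<|a-b|$ for all $a\ne b$ in $X$;*
2. *$\varphi$ is sigmoidal.*

**Proof:** In the second case $f_\varphi$ is computed exactly. In the first case, extend $\varphi$ by constants to the left and right of $X$, which preserves the strict inequality. Given $\epsilon>0$, put $X'=X+[-\epsilon,\epsilon]$. By compactness,
$$\omega=\max\{|\varphi(a)-\varphi(b)|\mid a,b\in X',\ |a-b|\le\epsilon\}<\epsilon .$$
Sigmoidal mappings are uniformly dense in the continuous mappings on any compact set [12]. Choose a sigmoidal $\hat\varphi$ with $|\hat\varphi-\varphi|\le\epsilon-\omega$ on $X'$, and put $\hat s_0=s_0$. By induction, $|\hat s_t-s_t|\le\epsilon$ on all admissible sequences.

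Conversely, assume that $f_\varphi$ is approximable. If $\varphi$ increases some distance, then it is sigmoidal by Lemma 8 and Theorem 7. Otherwise $\varphi$ is 1-Lipschitz. If it preserved the distance of two points $a<b$, it would be affine with slope $\pm1$ on $[a,b]$, contrary to Theorem 9. □

In higher dimensions, stable and unstable directions can coexist. Let $\varphi$ be $C^1$ on a neighborhood of $X$. Let $\mathcal P_n$ be the set of all products $D\varphi(v_n)\cdots D\varphi(v_1)$ with $v_t\in X$, and put
$$K=\Big\{\xi\in\mathbb R^d\ \Big|\ \limsup_{n\to\infty}\ \max_{\Pi\in\mathcal P_n}|\Pi\xi|^{1/n}\le1\Big\}.$$
This is a linear subspace which every $D\varphi(v)$ maps into itself. Let $P$ be a linear surjection with kernel $K$. Since $X$ is convex, $P\varphi=\psi\circ P$ for some $\psi$. We call $\psi$ the **unstable quotient** of $\varphi$. If $K=\mathbb R^d$, it is trivial and counts as sigmoidal.

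The joint spectral radius [15] on $K$ is
$$\rho=\lim_{n\to\infty}\max_{\Pi\in\mathcal P_n}\big\|\Pi|_K\big\|^{1/n}.$$
It satisfies $\rho\le1$, with $\rho=0$ if $K=\{0\}$.

**Theorem 11** *Let $\varphi$ be $C^1$ on a neighborhood of $X\subset\mathbb R^d$. If $f_\varphi$ is approximable by sigmoidal recurrent networks, then the unstable quotient of $\varphi$ is sigmoidal. If $\rho<1$, the converse holds too.*

**Proof:** *Necessity.* Assume $K\ne\mathbb R^d$. Let $K'$ consist of those $\xi$ for which $P\Pi\xi$ is bounded over all products $\Pi$ of all lengths. It is an invariant subspace containing $K$. On $K'$, the Jacobians are block triangular with respect to $K$. For every $\theta>0$, products of $n$ diagonal blocks are $O((1+\theta)^n)$. The off-diagonal block of a product is a sum of $n$ terms of this order. Hence $K'=K$.

In particular, for $\kappa\notin K$ and every $n$, some $\Pi\in\mathcal P_n$ has $P\Pi\kappa\ne0$. Otherwise all longer products would map $\kappa$ into $K$ as well, and $\kappa$ would lie in $K'$. By continuity, the points defining $\Pi$ can be taken in the interior of $X$. Since $P\Pi\kappa$ is a derivative of $Ps_n$ along a $\kappa$-segment, $P$ is persistent.

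Similarly, for every unit vector $y=P\xi$ there is a word $v_1\cdots v_n$ of interior points with $|P\Pi\xi|>3$. By compactness of the sphere, finitely many words suffice. For each word, compose the mappings
$$y\mapsto\psi(Pv_t+y)-\psi(Pv_t),\qquad t=1,\dots,n.$$
The composition is $C^1$ near $0$, fixes $0$, and has the derivative $P\xi\mapsto P\Pi\xi$ there. So there is $\delta>0$ such that each $y$ with $|y|\le\delta$ is at least doubled in length by one of these compositions.

Take a network with error $\epsilon$ so small that $2\epsilon\|P\|\le\delta$, and that all letters of the chosen words have distance more than $2\epsilon$ from the boundary of $X$. Suppose two admissible sequences lead to the same network state and to system states $s,s'$ with $P(s'-s)\ne0$. Then $|s'-s|\le2\epsilon$. Continue the first sequence so that its points $v_t$ follow a doubling word for $P(s'-s)$, and give the second sequence the same inputs. By induction, the second sequence stays admissible and the two states stay within $2\epsilon$ of each other. But their difference under $P$ has doubled, and this can be repeated indefinitely. This contradiction shows that the network tracks $P$. Theorem 7 applies.

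*Sufficiency.* Extend $\psi$ to a sigmoidal mapping on its whole space. Let $L$ be a right inverse of $P$, so that $Q=\mathrm{id}-LP$ projects onto $K$. The mapping $\tilde\varphi=Q\varphi+L\psi P$ agrees with $\varphi$ on $X$, and its Jacobians preserve $K$ on a neighborhood of $X$.

Choose $\rho<\lambda<\lambda'<1$. As in [15], define a norm on $K$ by
$$\|\kappa\|=\sup_{n\ge0}\ \max_{\Pi\in\mathcal P_n}\lambda^{-n}|\Pi\kappa|.$$
In this norm, $D\tilde\varphi(v)|_K$ is bounded by $\lambda$ on $X$, and hence by $\lambda'$ on a compact convex neighborhood $X'$.

Let $\epsilon>0$ be so small that $X+\kappa\subset X'$ whenever $\|\kappa\|\le\epsilon$. Choose a sigmoidal $\chi$ with $\|Q(\chi-\varphi)\|\le(1-\lambda')\epsilon$ on $X'$, and put $\hat\varphi=Q\chi+L\psi P$. This mapping is sigmoidal. For $v\in X$ and $e\in K$ with $\|e\|\le\epsilon$, the vector
$$\hat\varphi(v+e)-\varphi(v)=Q(\chi-\varphi)(v+e)+\big(\tilde\varphi(v+e)-\tilde\varphi(v)\big)$$
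lies in $K$ and has norm at most $(1-\lambda')\epsilon+\lambda'\epsilon=\epsilon$. Starting from $\hat s_0=s_0$, induction gives $\hat s_t-s_t\in K$ and $\|\hat s_t-s_t\|\le\epsilon$ for all $t$. □

For linear systems the borderline case is settled as well.

**Corollary 12** *For $\varphi(v)=\Lambda v$, the function $f_\varphi$ is approximable by sigmoidal recurrent networks if and only if all eigenvalues of $\Lambda$ have modulus less than $1$.*

**Proof:** If they do, then $K=\mathbb R^d$ and $\rho<1$, so Theorem 11 applies. If some eigenvalue has modulus larger than $1$, the unstable quotient is a nonzero linear mapping, which is not sigmoidal. An eigenvalue of modulus $1$ is excluded by Theorem 9. □

## 6 Other architectures

Linear connections, gates or other activation functions enlarge the set of systems which are computed exactly. We show that, for expanding scalar $C^1$ systems, a large class of such models still approximates nothing beyond what the class computes exactly.

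Fix an o-minimal expansion of the real field, and let "definable" mean definable in it with real parameters. A **definable model** is a recursion $y_t=g(u_t,y_{t-1})$ with $g:\mathbb R^{1+l}\to\mathbb R^l$ definable, together with an arbitrary output mapping $h$. The dimension $l$ is finite but unrestricted, and $g$ need not be continuous. The real field with the exponential function, $\mathbb R_{\exp}$, is o-minimal [20]. Its definable models include LSTM, GRU, ReLU and leaky networks, and all networks of [10] with the standard sigmoidal activation.

We use the $C^1$ cell decomposition theorem and the basic properties of dimension [7, Chapters 3, 4, 7]. In particular, definable mappings do not increase dimension. Moreover, if $Z\subset\mathbb R^m\times\mathbb R^n$ is definable and $\dim Z<m+n$, then the points of $\mathbb R^m$ with an $n$-dimensional fiber form a definable set of dimension less than $m$.

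**Theorem 13** *Let $\varphi$ be a real $C^1$ function on a compact interval $X$. Then $f_\varphi$ is approximable by definable models if and only if $|\varphi'|\le1$ on $X$ or $\varphi$ is definable.*

**Proof:** *Sufficiency.* Let $\pi:\mathbb R\to X$ be the nearest point mapping, and let $h$ be the identity. If $\varphi$ is definable, then $g(u,y)=\varphi(\pi(y+u))$ computes $f_\varphi$ exactly.

If $|\varphi'|\le1$, replace $\varphi$ in this formula by a piecewise linear interpolant $\hat\varphi$ of mesh at most $\epsilon$. Both functions are 1-Lipschitz, so
$$|\hat\varphi(v')-\varphi(v)|\le|v'-a|+|a-v|$$
for every node $a$. If $|v'-v|\le\epsilon$, the right side is at most $\epsilon$ for a suitable node: take one between $v$ and $v'$ if there is one, and otherwise the better endpoint of their common cell. By induction, the error is at most $\epsilon$.

*Necessity.* Assume that $f_\varphi$ is approximable, that $\max|\varphi'|>1$, and that $\varphi$ is not definable. By Lemma 8, some definable model tracks the identity. We compare two estimates for the size of a set built from inputs and derivatives.

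Call an arbitrary subset of $\mathbb R^n$ *thick* if it lies in no definable set of dimension less than $n$. By the fiber property above, a subset of $\mathbb R^m\times\mathbb R^n$ is thick if its projection to $\mathbb R^m$ and all its nonempty fibers are thick. In particular, products of thick sets are thick.

Let $O$ be the set of interior points of $X$ with $\varphi'\ne0$. As $\varphi$ is not affine, $\varphi'(O)$ is infinite and hence thick.

The graph $\Gamma$ of $\varphi|O$ is thick too. Otherwise, cell decomposition divides $X$ into finitely many points and open intervals $I$, such that over each $I$ the set $\Gamma$ lies in finitely many disjoint graphs of definable $C^1$ functions. We may assume that the derivative of each of these functions vanishes either everywhere or nowhere on $I$. If $I\cap O=\emptyset$, then $\varphi$ is constant on $I$. If not, $\varphi$ agrees on a component of $I\cap O$ with one of the functions, say $\theta$. At an endpoint of this component inside $I$ we would have $\varphi'=\theta'\neq0$, which is impossible. So $\varphi=\theta$ on $I$. Thus $\varphi$ would be definable.

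Choose $n>l$ and put $T=2n$. For $v_1,\dots,v_T\in O$, write $a_t=\varphi'(v_t)$ and let $u\in\mathbb R^T$ be the corresponding input sequence. Let $S\subset\mathbb R^{3n}$ be the set of all points
$$(a_2,a_4,\dots,a_{2n},u)$$
obtained in this way. Its projection to the first $n$ coordinates is $\varphi'(O)^n$, which is thick. If $v_2,v_4,\dots,v_{2n}$ are fixed, the pairs
$$(u_{2i-1},u_{2i})=\big(v_{2i-1}-s_{2i-2},\ v_{2i}-\varphi(v_{2i-1})\big)$$
range independently over invertible affine images of $\Gamma$. So the nonempty fibers are thick, and $S$ is thick.

On the other hand, $y_T$ is a definable function of $u$. It is $C^1$ with locally constant rank on a definable open set $U$ whose complement has dimension less than $2n$. Since $s_T$ is a function of $y_T$, the constant rank theorem shows that for $u\in U\cap\Omega_T$ the gradient of $s_T$ has the form
$$\eta=\zeta\,Dy_T(u),\qquad\zeta\in\mathbb R^l.$$
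Now $\eta_t=a_ta_{t+1}\cdots a_T$. So $a_t=\eta_t/\eta_{t+1}$, where $\eta_{T+1}=1$. Hence the points of $S$ with $u\in U$ lie in the image of a definable mapping of $(u,\zeta)$. This image has dimension at most $2n+l<3n$. The other points lie in $\mathbb R^n\times(\mathbb R^{2n}\setminus U)$, which also has dimension less than $3n$. So $S$ is not thick, a contradiction. □

**Example:** No restriction of the sine function to an interval is definable in $\mathbb R_{\exp}$ [5]. Take $\varphi(v)=2\sin v$ on $[-1,1]$ and $s_0=0$. By Theorem 13 there is an absolute constant $\epsilon_0>0$ with the following property. For every finite LSTM, GRU or ReLU network, and every output mapping, some input sequence with entries in $[-3,3]$ produces an error larger than $\epsilon_0$ on the system $s_t=2\sin(s_{t-1}+u_t)$. □

**Example:** ReLU networks are semialgebraic, and $2\tanh$ is not semialgebraic on $[-1,1]$. So they cannot approximate the single sigmoidal neuron $s_t=2\tanh(s_{t-1}+u_t)$. However, two ReLU neurons compute the running sum, which sigmoidal networks cannot approximate. The closures of the two classes in the maximum norm are therefore incomparable. □

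## 7 Conclusion

On unary sequences, chaos and infinite precision let sigmoidal networks approximate every bounded function [10]. For scalar systems with an additive real input they bring no such gain. A continuous system of this kind is approximable by sigmoidal recurrent networks only if it strictly decreases distances or is itself such a network. For $C^1$ systems in any dimension, the unstable quotient has to be computed exactly. For scalar $C^1$ systems, the corresponding restriction holds in every o-minimal class of models. Thus the choice of activation function, which does not affect universality on bounded horizons among the usual choices, decides what can be approximated for all time.

Three questions remain open. For nonlinear systems with $d\ge2$ and $\rho=1$ we have necessary conditions but no characterization. Our proofs use that the input acts additively on every coordinate, and other couplings will need a formulation which is invariant under changes of the state coordinates. Finally, the arguments differentiate with respect to the inputs, so they do not apply to finite alphabets.
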